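# First Order Transitions in Learning with Outliers, without Replicas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dietrich and Opper predicted by a replica calculation that the errors of two learning strategies, soft and hard selection of examples, jump when outliers become frequent. This paper proves the jump by a union bound over subsets of the examples. For hard selection the proof covers all parameters. For soft selection it covers every sample ratio, provided that the clusters are narrow enough; a separate estimate treats the parameters at which they simulated the transition. Their prediction that hard selection can fail with unlimited data is shown to be false for the exact optimum.

## 1. Introduction

Sudden changes in the performance of a learner are usually found by computing a free energy and comparing its branches. Dietrich and Opper [1] did this for a classification problem in which informative examples are mixed with outliers. Their learner either weights each example (soft selection) or keeps a subset (hard selection). Their main conclusion is that the estimation errors have a first order transition as the fraction of outliers increases. The derivation assumes replica symmetry, and I know of no earlier proof.

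A jump can be established without knowing the free energy. It suffices to find a range of errors that the optimum never takes, and to show that the optimum lies on different sides of it for few and for many outliers. Here both strategies reduce to maximizing a penalized length of a weighted sum of examples. One upper bound on that length, compared with two explicit choices of weights, gives the forbidden range.

The result is complete for the existence of the transition under hard selection. For soft selection some restriction is necessary, because wide clusters give no transition, but I do not obtain the whole phase diagram drawn in [1]. Nor do I prove the replica formulas; one of their reported consequences is disproved below.

Section two defines the model. Section three gives the reduction and the upper bound, and section four constructs a selection that fits pure noise. Section five states and discusses the results. The two main proofs are in Appendices A and B. Appendices C and D treat the simulated parameters and the limit of many examples.

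## 2. The Learning Problem

There are $n=\alpha N$ examples $(\xi^\mu,S^\mu)\in\mathbb R^N\times\{\pm1\}$ and an unknown vector $B=\sqrt N\,b$ with $|b|=1$. The clusters have variance $1/\gamma$. In terms of $y_\mu=\sqrt\gamma\,S^\mu\xi^\mu$, the model of [1] is
$$y_\mu=\sqrt\gamma\,V^\mu b+g_\mu ,$$
where the $g_\mu$ are independent standard Gaussian vectors. The hidden label $V^\mu$ is $1$ with probability $p=1/(1+e^\eta)$, and is $0$ for an outlier. To follow one sample as $\eta$ varies, put $V^\mu=\mathbf 1[U_\mu\le p]$ with independent uniform $U_\mu\in[0,1]$. As in the calculations of [1], the learner knows $\gamma$ and $\eta$ and uses a standard Gaussian prior for its estimate $J$.

*Soft selection* maximizes the posterior of $J$. With $u=\sqrt{\gamma/N}\,J$, this means maximizing
$$L(u)=\frac1N\sum_\mu\ln\left(1+e^{u\cdot y_\mu-|u|^2/2-\eta}\right)-\frac{|u|^2}{2\gamma}.\tag{1}$$
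*Hard selection* maximizes the posterior of the labels, and takes for $J$ the posterior mean given those labels. Maxima are always global.

The order parameters and errors are
$$R=\frac{J\cdot B}N,\qquad Q=\frac{|J|^2}N,\qquad \Delta=Q-2R+1,\qquad \Phi=\frac1\pi\arccos\frac R{\sqrt Q}.$$
For hard selection, following [1], the posterior variance of one coordinate is added to $Q$ in the definition of $\Phi$. The empty selection then has $\Phi=1/2$.

"With high probability" (w.h.p.) refers to $N\to\infty$ with the other parameters fixed.

## 3. Analysis by Counting Subsets

For weights $v\in[0,1]^n$, define
$$\delta=\frac1N\sum v_\mu,\qquad \rho=\frac1N\sum v_\mu V^\mu,\qquad z=\frac1N\sum v_\mu g_\mu,\qquad m=z+\sqrt\gamma\,\rho\,b .$$
Let $h$ be the binary entropy. Insert $\ln(1+e^t)=\max_{0\le v\le1}[vt+h(v)]$ into (1), as in the variational form of the EM algorithm [2], and maximize over $u$ first. Soft selection then maximizes
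$$W_s(v)=\frac{\gamma|m|^2}{2(1+\gamma\delta)}-\eta\delta+\frac1N\sum h(v_\mu),\qquad v\in[0,1]^n.\tag{2}$$
Integrating out $J$ shows that hard selection maximizes
$$W_h(v)=\frac{\gamma|m|^2}{2(1+\gamma\delta)}-\eta\delta-\frac12\ln(1+\gamma\delta),\qquad v\in\{0,1\}^n,\tag{3}$$
with posterior variance $1/(1+\gamma\delta)$. In both cases
$$\frac J{\sqrt N}=\frac{\sqrt\gamma\,m}{1+\gamma\delta}.\tag{4}$$

The next bound is of a kind familiar from robust statistics [3]. Put
$$\theta=\theta(\delta)=2\sqrt{\delta\ln(e\alpha/\delta)},$$
which increases from $0$ to $2\sqrt\alpha$ on $[0,\alpha]$.

**Lemma 1.** *W.h.p., for all $v\in[0,1]^n$,*
$$|z|\le\sqrt\delta\,(1+\theta),\qquad |z\cdot b|\le\sqrt\delta\,\theta.\tag{5}$$
*Since $\rho\le\delta$, it follows that for all $\eta$*
$$|m|\le\sqrt\delta\,\bigl(1+\theta+\sqrt{\gamma\delta}\bigr).\tag{6}$$

*Proof.* If $v$ is the indicator of a set of size $k$, then $Nz/\sqrt k$ is standard Gaussian. So (5) fails with probability at most $3e^{-N\theta^2/2}=3(en/k)^{-2k}$. There are at most $(en/k)^k$ such sets, and $\sum_{k=1}^n(en/k)^{-k}\to0$. A general $v$ is the average of the indicators of $\{\mu:v_\mu>t\}$ over $t\in[0,1]$. Both bounds in (5) are concave in $\delta$, so Jensen's inequality extends them to $v$. ∎

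The first explicit choice of weights is the truth, $v=V$. Put
$$K=\alpha\gamma p .$$
Since $V$ is independent of the noise, $\delta\to\alpha p$ and $|m|^2\to\alpha p(1+K)$. Hence
$$W_s(V)\to\frac K2-\frac{\eta K}\gamma,\qquad W_h(V)\to\frac{K-\ln(1+K)}2-\frac{\eta K}\gamma.\tag{7}$$
The convergence is uniform on bounded ranges of $\eta$, because $V$ takes at most $n+1$ values and fixed deviations are exponentially unlikely.

## 4. The Greedy Algorithm

The second choice uses outliers only. It adapts the incremental greedy procedure of Gamarnik and Li [4].

Fix $d>0$ and a threshold $\tau$. Let $Z$ be a standard normal variable and $\lambda=E[Z\mid Z>\tau]$. Start from the empty set. In each round, take a fresh batch of $dN/P(Z>\tau)$ outliers, and accept those whose component along the current sum exceeds $\tau$. In the first round use any fixed direction.

**Lemma 2.** *After $k$ rounds, $\delta\to kd$ and $|m|\to a_k$ in probability, where*
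$$a_0=0,\qquad a_{j+1}^2=(a_j+\lambda d)^2+d.\tag{8}$$

*Proof.* Condition on the earlier rounds. The new round accepts $(d+o(1))N$ vectors, whose components along the current direction add up to $(\lambda d+o(1))N$. Their orthogonal components are still independent Gaussians, so their sum has squared length $(d+o(1))N^2$. ∎

Two rounds with $\tau=0$ and $d=\delta/2$ use $2\delta N$ outliers and give, w.h.p.,
$$|m|^2\ge\delta\bigl(1+\sqrt{\delta/\pi}\bigr).\tag{9}$$

## 5. Results and Discussion

### 5.1 Soft Selection

**Theorem 1.** *Fix $\alpha>0$ and $\varepsilon>0$, and let $\gamma\ge\gamma_0(\alpha,\varepsilon)$. W.h.p., simultaneously for all $\eta$ with $1/2\le K\le2$, every soft estimate is in one of two phases:*

*(I) $K\ge1-\varepsilon$, and $R,Q,\Delta,\Phi$ are within $\varepsilon$ of*
$$\frac K{1+K},\quad\frac K{1+K},\quad\frac1{1+K},\quad\frac1\pi\arctan\frac1{\sqrt K};$$

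*(II) $K\le1+\varepsilon$, and $R,Q,\Delta,\Phi$ are within $\varepsilon$ of $0,\ 0,\ 1,\ \frac12$.*

Thus, near $\eta=\ln(\alpha\gamma)$, the error $\Delta$ jumps from about $1/2$ to about $1$, and $\Phi$ jumps from about $1/4$ to about $1/2$. Beyond this point a set of outliers that happen to be aligned explains the data better than the true cluster does.

A condition on $\gamma$ is needed. For fixed $\alpha$ and small $\gamma$, (4) and (6) give $|u|\le1$. The data matrix has norm $O(\sqrt N)$, so on this ball the sum in (1) has a bounded Hessian, while the prior contributes $-1/\gamma$. Hence $L$ is strongly concave there. Changing $\eta$ by a small amount $t$ changes its gradient by $O(\sqrt t)+o(1)$, so the estimate cannot jump.

Theorem 1 gives no numerical value of $\gamma_0$. The parameters of Fig. 4 of [1] are covered by the next statement, in which $b$ is taken uniform on the sphere. By rotation invariance this is no restriction.

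**Proposition 2.** *Let $\alpha=20$ and $\gamma=10$. For each $\eta\ge7$, w.h.p. the soft estimate satisfies either*
$$\sqrt Q\ge0.11\ \text{ and }\ \Delta\ge1.0077,\qquad\text{or}\qquad \sqrt Q\le0.06\ \text{ and }\ \Delta\le1.006 .$$
*The first alternative holds at $\eta=7$, and the second for all large $\eta$.*

This jump differs from that of Theorem 1: an estimate that fits noise collapses to a short vector, and $\Delta$ falls. It is consistent with the drop of $Q$ near $\eta=6.8$ in the simulations of [1]. I have not proved that $\Phi$ jumps at these parameters.

### 5.2 Hard Selection

**Theorem 3.** *For all $\alpha,\gamma>0$ there are constants $c>0$ and $0<\eta_1<\eta_2$ such that, w.h.p., the sample has a threshold $\eta_c\in[\eta_1,\eta_2]$ with these properties:*

- *For every $\eta<\eta_c$, every optimal selection has $\delta\ge c$, $R\ge c$ and $\Phi\le\frac12-c$.*
- *For every $\eta>\eta_c$, the optimal selection is empty, so $R=Q=0$ and $\Phi=\frac12$.*

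*Moreover, $\max W_h$ is at least $c(\eta_c-\eta)$ below $\eta_c$ and zero above it.*

The two strategies are also compared in [1] as $\alpha\to\infty$. Soft selection is predicted to tolerate any fraction of outliers, and hard selection to collapse beyond a finite $\eta$. Only the first prediction holds for the exact optima.

**Proposition 4.** *Fix any $\gamma$, $\eta$ and $\varepsilon>0$. For all large $\alpha$, w.h.p., soft selection has $\Delta\le C/\alpha$ and $\Phi\le C/\sqrt\alpha$, where $C=C(\gamma,\eta)$, and hard selection has $\Phi\le\varepsilon$.*

The absence of collapse can be seen directly. Select the examples with $y_\mu\cdot b>\tau$, where $\tau>0$ and $\tau^2>2\eta$. Then $\delta$ is proportional to $\alpha$ and $|m|\ge\tau\delta$. By (3), $W_h\ge(\tau^2/2-\eta)\delta-O(\ln\alpha)$, which beats the empty selection for large $\alpha$.

A jump of the maximum likelihood estimator has been proved for tensor PCA [5], and forbidden ranges of overlaps have been used in sparse regression [6]. The general results closest to the calculation of [1] concern nonconvex risk minimization. Vilucchio et al. [7] prove replica symmetric formulas by Gaussian comparison and message passing, under weak convexity and replicon stability conditions. Montanari and Saeed [8] treat a regime of large $\alpha$ in which the landscape is trivial, and Montanari and Zhou [9] conjecture a formula beyond it. The proofs here need no stability condition. They leave open the exact transition curves, including the convergence of $\eta_c$ as $N\to\infty$.

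## Appendix A. Order parameters for soft selection

This appendix proves Theorem 1. Here $o(\cdot)$ refers to $\gamma\to\infty$, taken after $N\to\infty$, uniformly for $1/2\le K\le2$. In this range $\eta=\ln\gamma+O(1)$. We may replace $K$ by its empirical value $\frac\gamma N\sum V^\mu$.

*Lower bound.* Use (7), and use (9) with $\delta=\gamma^{-1/4}$ on examples that are outliers throughout the range. Since $1/(2\sqrt\pi)>1/4$,
$$\max W_s\ge\max\left\{\frac K2-o(\gamma^{-1/8}),\ \frac12+\frac14\gamma^{-1/8}\right\}.\tag{10}$$

*Upper bound.* For any $v$, put
$$x=\gamma\delta,\qquad r=\gamma\rho\le\min(x,K),\qquad D=\frac{r^2-1}{1+x}.$$
Lemma 1 gives $\gamma|m|^2\le x(1+\theta)^2+2r\sqrt x\,\theta+r^2$. By concavity, the entropy term in (2) is at most $\alpha h(\delta/\alpha)\le\theta^2/4$. Therefore
$$W_s(v)\le\frac12+\frac D2+3\theta+\theta^2-\eta\delta.\tag{11}$$
Also, by (2), (4) and (5),
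$$\left|R-\frac r{1+x}\right|\le\frac{\sqrt x\,\theta}{1+x},\qquad Q=\frac{2W_s+O(\eta\delta+\theta^2)}{1+x}.\tag{12}$$
Now let $v$ be a maximizer.

*Case $\delta\le\gamma^{-1/3}$.* Both $\theta$ and $\eta\delta$ are $o(\gamma^{-1/8})$. Comparing (10) with (11) gives
$$D\ge\max\{K-1,\ \tfrac12\gamma^{-1/8}\}-o(\gamma^{-1/8}).$$
Thus $D>0$, so $r>1$, and $K-1\le(1+o(1))D$. On the other hand,
$$D=(r-1)\frac{1+r}{1+x}\le r-1\le K-1 .$$
Both inequalities are therefore equalities up to a factor $1+o(1)$. Hence $r=K+o(1)$, $x=K+o(1)$ and $W_s=K/2+o(1)$. By (12), $R$ and $Q$ equal $K/(1+K)+o(1)$. This is phase (I).

*Case $\delta>\gamma^{-1/3}$.* Now $x\to\infty$ and $D=o(1)$. Since $W_s\ge1/2$, (11) gives $\eta\delta\le3\theta+\theta^2+o(1)$. The right side is bounded and $\eta\to\infty$, so $\delta=o(1)$. It follows in turn that $\theta=o(1)$, $\eta\delta=o(1)$ and $W_s=1/2+o(1)$. Then (10) forces $K\le1+o(1)$, while (12) gives $Q=(1+o(1))/(1+x)$ and $R=o(\sqrt Q)$. This is phase (II). ∎

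## Appendix B. Order parameters for hard selection

This appendix proves Theorem 3. The empty selection has $W_h=0$.

*Small sets lose.* The limit of $W_h(V)$ in (7) is positive at $\eta=0$, and hence at some $\eta_1>0$. So w.h.p. the optimum at $\eta_1$ is nonempty. By (6), every nonempty set satisfies, for all $\eta$,
$$W_h\le(\omega(\delta)-\eta)\,\delta,\qquad \omega(\delta)=\frac\gamma2\bigl(1+\theta+\sqrt{\gamma\delta}\bigr)^2-\frac{\ln(1+\gamma\delta)}{2\delta}.$$
The function $\omega$ is bounded and tends to $0$ as $\delta\to0$. Choose $\eta_2>\max(\eta_1,\sup\omega)$, so that the optimum is empty for $\eta\ge\eta_2$. Choose $\delta_0>0$ so that
$$W_h<(\eta_1-\eta)\,\delta\qquad\text{for }0<\delta\le\delta_0.\tag{13}$$

*Large optimal sets overlap with $b$.* Let $v^k$ maximize $|z|$ among sets of size $k$. This set depends only on the Gram matrix of the noise. So it is independent of the labels, and $z(v^k)$ has a uniformly distributed direction and, by (5), bounded length. Exponential tail bounds then give, uniformly in $k$ and in $\eta\le\eta_2$,
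$$z(v^k)\cdot b=o(1),\qquad \rho(v^k)\ge p(\eta_2)\,k/N-o(1).$$
For $k\ge\delta_0N$ it follows that $|m(v^k)|^2\ge|z(v^k)|^2+\kappa^2$, where $\kappa=\frac12\sqrt\gamma\,p(\eta_2)\delta_0$.

An optimal selection $v$ of this size maximizes $|m|$ among sets of size $k$. Thus
$$(m\cdot b)^2-(z\cdot b)^2=|m|^2-|z|^2\ge|m(v^k)|^2-|z(v^k)|^2\ge\kappa^2 .$$
Since also $m\cdot b\ge z\cdot b$, we conclude that
$$m\cdot b\ge\kappa.\tag{14}$$

*There is one threshold.* Let $\eta_c\in[\eta_1,\eta_2]$ be the supremum of the $\eta$ at which some nonempty set is optimal. Given $\eta<\eta_c$, choose $\eta'>\eta$, with $\eta'\ge\eta_1$, at which a nonempty $v'$ is optimal. By (13) it has $\delta>\delta_0$, so it satisfies (14).

Lowering $\eta'$ to $\eta$ adds a nonnegative multiple of $b$ to $m(v')$, which by (14) cannot shorten it. Hence, at $\eta$,
$$W_h(v')\ge(\eta'-\eta)\,\delta_0 .$$
This beats the empty set and, by (13), every set with $\delta\le\delta_0$. So every optimum at $\eta$ has $\delta>\delta_0$ and satisfies (14). By (4) and (6), $R$ is bounded below by a positive constant and $Q$ is bounded above, which gives the claim for $\Phi$. Letting $\eta'$ approach $\eta_c$ gives the last assertion. ∎

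## Appendix C. Soft selection at $\alpha=20$, $\gamma=10$

This appendix proves Proposition 2. Throughout, $p\le e^{-\eta}\le e^{-7}$.

*No estimate has a large overlap.* This is a second moment argument in the manner of [10]. Let $\Lambda_b$ be the likelihood ratio of the data against pure noise, and let $E_0$ denote expectation under pure noise. For a unit vector $\hat b$ computed from the data, put $A=\{b:b\cdot\hat b\ge0.02\}$ and $I=\int_A\Lambda_b\,db$. Then $P(b\in A)=E_0I$. With $q=3.5\times10^{-4}$,
$$(0.02\,I)^2\le\Bigl|\int_Ab\,\Lambda_b\,db\Bigr|^2\le qI^2+\iint_{b\cdot b'>q}\Lambda_b\Lambda_{b'}\,db\,db'.$$
The overlap $w=b\cdot b'$ has density at most $\sqrt N e^{-(N-3)w^2/2}$, and
$$E_0\Lambda_b\Lambda_{b'}=\bigl(1+p^2(e^{10w}-1)\bigr)^n .$$
The convex function $20e^{-14}(e^{10w}-1)/w^2$ is below $0.48$ at $w=q$ and at $w=1$, and hence between them. So the double integral has vanishing expectation. Since $q<0.02^2$, we get $E_0I^2\to0$. Taking $\hat b=\pm J/|J|$ shows that w.h.p.
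$$|R|\le0.02\sqrt Q.\tag{15}$$

*A forbidden shell.* The Sudakov–Fernique inequality [11, Theorem 2.2.3] states that $E\sup X\le E\sup Y$ for bounded Gaussian processes with equal means and $E(X_i-X_j)^2\le E(Y_i-Y_j)^2$. Its use here parallels the comparison step of [7].

Fix $|u|=s\le0.35$, so that $Q=s^2/10$. Under (15), the exponent in (1) is at most $u\cdot g_\mu+c_\mu$, where $c_\mu=0.03V^\mu-s^2/2-\eta$. Condition on the labels and compare
$$\sum v_\mu\,g_\mu\cdot u\qquad\text{with}\qquad |v|\,g'\cdot u+s\,g''\cdot v,$$
where $g'$ and $g''$ are independent standard Gaussian vectors. Add the mean $\sum[c_\mu v_\mu+h(v_\mu)]$ to both. The mean squared increments of the second exceed those of the first by
$$s^2(|v|-|v'|)^2+2(s^2-u\cdot u')(|v||v'|-v\cdot v')\ge0 .$$
Using $s|v||g'|\le s^2|g'|^2/22+5.5|v|^2$, we obtain
$$L(u)\le-\frac Q{22}+20\,E\psi(T)+o(1),\tag{16}$$
where $T=sZ+c_1$ and $\psi(t)=\max_{0\le v\le1}[tv+h(v)+5.5v^2]$. The maximum of the first process, divided by $N$, is $O(N^{-1/2})$-Lipschitz in the noise and, by Lemma 1, $O(1)$-Lipschitz in $s$. By Gaussian concentration, (16) therefore holds w.h.p. for all these $u$ and $s$.

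To bound $\psi$, let $f(v)$ be the bracket and first take $t\le-5.5$. Then $f(1-v)\le f(v)$ for $v\le1/2$. On $(0,1/2]$ the derivative $f'$ is convex, with $f'(0.005)<0$ and $f'(1/2)\le0$. So there is a maximizer $v<0.005$, and $f'(v)=0$ gives $v\le e^{t+0.055}$. Since $\psi$ is $1$-Lipschitz, for all $t$
$$\psi(t)\le e^t+6.2\,e^{2t}+(t+5.5)_+ .$$
The three expectations satisfy
$$Ee^T\le e^{-\eta}+0.04e^{-2\eta},\qquad Ee^{2T}\le1.14e^{-2\eta},$$
$$E(T+5.5)_+\le0.35\,E(Z-4.2)_+<1.2\times10^{-6}.$$
As $L(0)\ge20(e^{-\eta}-e^{-2\eta}/2)$, (16) becomes
$$L(u)\le L(0)+1.6\times10^{-4}-Q/22.\tag{17}$$
This excludes a maximizer with $0.06\le\sqrt Q\le0.11$. The stated bounds on $\Delta$ follow from (15).

*The two ends.* For large $\eta$, the inequality $\max W_s\ge0$ and (6) give $\delta=O(1/\eta)$. Hence $Q=O(1/\eta)$.

At $\eta=7$, apply Lemma 2 with $\tau=2.75$ and $kd=0.058$. Then $\lambda>3.05$. The construction uses fewer than $19.6N$ outliers, and more than $19.9N$ are available. By (8), each round raises
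$$F(a)=\int_0^{a^2}\frac{dt}{1+2\lambda\sqrt t}=\frac a\lambda-\frac{\ln(1+2\lambda a)}{2\lambda^2}$$
by at least $d(1-O(\sqrt d))$. Since $F(0.37)<0.0579$, a small enough $d$ gives $|m|>0.37$. Thus
$$\max L\ge\frac{10\cdot0.37^2}{2\cdot1.58}-7\cdot0.058-o(1)>0.027 .$$
By (17), a maximizer with $\sqrt Q\le0.11$ would have $L<0.019$. ∎

## Appendix D. The limit of many examples

This appendix proves Proposition 4 by the standard consistency argument for M-estimators. Constants depend only on $\gamma$ and $\eta$.

Let $\ell(t)=\ln(1+e^t)$ for soft selection and $\ell(t)=t_+$ for hard selection, and define $L$ by (1) with this $\ell$. Put
$$\bar L(u)=E\,\ell(u\cdot y_1-|u|^2/2-\eta),\qquad u_*=\sqrt\gamma\,b .$$
In both cases the estimate $\hat u$ and the optimal value $W$ satisfy
$$L(\hat u)\ge W\ge\max L-\tfrac12\ln(1+\alpha\gamma).$$
Since $\bar L(u_*)>0$, we have $W\ge c\alpha$ w.h.p. for large $\alpha$. By (6), $W\le C(1+\delta+\theta^2)$. Hence $\delta\ge c'\alpha$, and $|\hat u|\le|m|/\delta\le C$.

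Write $G=L/\alpha-\bar L$. For each fixed $t$ in a bounded range, w.h.p.
$$\sup_{|u-u_*|\le t}|G(u)-G(u_*)|\le Ct/\sqrt\alpha.\tag{18}$$
To see this, use the contraction principle [12, Theorem 4.12]. For independent random signs $\sigma_\mu$ and $1$-Lipschitz functions $\phi_\mu$ vanishing at zero, it states that
$$E\sup_a\Bigl|\sum\sigma_\mu\phi_\mu(a_\mu)\Bigr|\le2E\sup_a\Bigl|\sum\sigma_\mu a_\mu\Bigr|$$
over any bounded set of vectors $a$. After symmetrization, it bounds the mean of the supremum in (18) by $4t\sqrt{(N+\gamma)/n}+O(t/\alpha)+o(1)$. The supremum concentrates, because it is $O(n^{-1/2})$-Lipschitz in the noise and each label changes it by $O(1/n)$.

*Soft selection.* The difference $\bar L(u_*)-\bar L(u)$ is the Kullback–Leibler divergence of $P_{u_*}$ from $P_u=(1-p)\mathcal N(0,\mathrm{Id})+p\,\mathcal N(u,\mathrm{Id})$. By the variational formula for this divergence and Hoeffding's lemma, it is at least
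$$\sup_w\Bigl[p\,w\cdot(u_*-u)-|w|^2\bigl(\tfrac12+\tfrac18|u|^2\bigr)\Bigr]\ge c|u-u_*|^2$$
for bounded $u$. Applying (18) at the finitely many relevant radii $2^j/\sqrt\alpha$ gives $|\hat u-u_*|\le C/\sqrt\alpha$. Both error bounds follow.

*Hard selection.* The function $\bar L$ is continuous in $(|u|,u\cdot b)$ and does not depend on $N$. It tends to zero as $|u|\to\infty$, and is strictly increasing in $u\cdot b$ at fixed $|u|>0$. By Jensen's inequality, $\bar L(pu_*)>\max(0,-\eta)=\bar L(0)$. Its maximizers therefore form a compact set of positive multiples of $b$. By (18), $\bar L(\hat u)\ge\max\bar L-O(\alpha^{-1/2})$, so $\hat u$ approaches this set as $\alpha\to\infty$. The posterior variance $1/(1+\gamma\delta)$ also vanishes, and hence $\Phi\to0$. ∎
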